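\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\an}{\mathrm{an}}

\title{The Price of Multiple Eavesdroppers\\ in Secure Lossless Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless compression of a memoryless source for a receiver with side information is studied in the presence of $K$ non-cooperating eavesdroppers, each with her own side information. Time sharing retains a fraction $1/K$ of the best equivocation rate against each eavesdropper alone. It is shown that no larger fraction can be guaranteed for all choices of eavesdroppers, even for a fixed ternary source that the receiver observes through an erasure channel. More generally, the equivocation regions of this one source approximate, up to a scale factor, every compact, convex and downward closed set with nonempty interior. The equivocation rates in the worst case example are exponentially small in $K$, and this is shown to be unavoidable for ternary sources. For any ternary source and any number of eavesdroppers whose individual optima are at least $\delta$, a loss factor of $O(\log^2(1/\delta))$ is achieved. Finally, the single-auxiliary characterization of the region stated by G\"und\"uz, Erkip and Poor is shown to fail for every $K\ge2$. Even its convex hull can be too small by a factor arbitrarily close to $K$, which is the largest possible.
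\end{abstract}

\section{Introduction}

A sensor that reports over a public link may be overheard by several parties, each of whom already knows something different about its data. Side information at the legitimate receiver lets the sensor keep part of the data secret without a key. However, the best code depends on what the listener knows, and a code designed against one listener may disclose everything to another. In this paper we ask how much secrecy is lost when one code has to serve against all of them.

Alice describes her source losslessly to Bob, and $K$ eavesdroppers read the description. By time sharing, Alice keeps a fraction $1/K$ of the equivocation that she could obtain against each eavesdropper alone. If the alphabet may grow with $K$, this is easily seen to be tight. Let the source consist of $K$ fair bits, let Bob know their parity, and let the $k$-th eavesdropper know all bits but the $k$-th. Each individual optimum is one bit, and by the chain rule the $K$ equivocation rates sum to at most one bit. For a fixed source there is no room to give each eavesdropper a coordinate of her own, and one might expect the loss to stay bounded. We show that three letters already force the full factor $K$.

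For one eavesdropper, the minimum leakage was found by Prabhakaran and Ramchandran \cite{PR}, and the compression-equivocation region is given by G\"und\"uz, Erkip and Poor \cite{GEP1,GEP}. Rate limited helpers and lossy reconstruction are treated in \cite{TUR,VP}, again with one eavesdropper. The closest work to ours is \cite[Corollary 5.3]{GEP}, which states without a converse proof that a single auxiliary random variable characterizes the region for $K$ eavesdroppers. We show that this statement is incorrect and determine by how much it can be improved.

Multiple eavesdroppers have received more attention in channel coding. In \cite{LKPS}, the compound wiretap capacity is bounded from below using one auxiliary variable, and from above by the worst receiver-eavesdropper pair. In \cite{LPV}, the single-letter scheme with Gaussian codebooks is improved for parallel channels, and in \cite{Khisti} the pairwise upper bound is shown to be loose for multiantenna channels. For key generation from compound sources, \cite{TBS} gives a multi-letter formula and solves a degraded case. These models do not require the receiver to recover the entire source, and that requirement drives our converse. Our tools build on successive Wyner-Ziv coding \cite{SM}, the single-letterization of \cite{CK}, concave envelopes \cite{Nair}, and the auxiliary receiver idea of \cite{GN}.

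Section \ref{s:model} describes the model, and Section \ref{s:bounds} gives general inner and outer bounds. Section \ref{s:erased} contains the main results, obtained from eavesdroppers for which these bounds nearly meet. Section \ref{s:many} gives codes showing that the small rates and the three-letter ambiguity in the examples are needed.

\section{System Model}\label{s:model}

Alice, Bob and the $k$-th eavesdropper observe $A^N$, $B^N$ and $E_k^N$, respectively. The tuples $(A_i,B_i,E_{1,i},\ldots,E_{K,i})$ are independent and identically distributed over finite alphabets, and every letter of the source alphabet $\cA$ has positive probability. We call $p_{AB}$ the source, and we identify an eavesdropper with her channel $p_{E_k|A}$. Alice sends $J=f_A(A^N)\in\{1,\ldots,M_A\}$, where $f_A$ may use private randomness. Bob estimates $A^N$ from $(J,B^N)$ with error probability $P_e^N$. Logarithms are natural unless a base is shown, and vector inequalities are coordinatewise.

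\begin{defn}
A nonnegative tuple $\Delta=(\Delta_1,\ldots,\Delta_K)$ is \emph{achievable at rate} $R_A$ if, for every $\epsilon>0$ and all large $N$, some code has $\ln M_A\le N(R_A+\epsilon)$, $P_e^N\le\epsilon$ and $H(A^N|J,E_k^N)\ge N(\Delta_k-\epsilon)$ for all $k$. The \emph{equivocation region} $\cD$ consists of the tuples achievable at some rate.
\end{defn}

The region $\cD$ is compact, convex and downward closed in $\mathbb{R}_+^K$. Our converses hold at every rate. All the tuples that we construct are achieved by deterministic encoders at the Slepian-Wolf rate $H(A|B)$.

For a nonnegative vector $v$ with sum $|v|$, let $\Phi(v)=\sum_a v_a\ln(|v|/v_a)$. For $v\in\mathbb{R}_+^{\cA}$ and side information $E$, define
\[
H_E(v)=\sum_e\Phi\big((v_a\,p(e|a))_{a\in\cA}\big),\qquad \phi_k=H_{E_k}-H_B .
\]
The functions $\Phi$ and $H_E$ are nonnegative, concave and positively homogeneous. Hence they are superadditive and nondecreasing. They vanish on vectors supported on one letter. An auxiliary variable $U$ with $U-A-(B,E_k)$ corresponds to a decomposition $p_A=\sum_u v_u$, where $v_u=(p(a,u))_a$, and
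\begin{equation}\label{e:phi}
H(A|E_k,U)-H(A|B,U)=\sum_u\phi_k(v_u).
\end{equation}
Let $\hat\phi_k(v)$ be the supremum of $\sum_u\phi_k(v_u)$ over finite decompositions of $v$ into nonnegative vectors. By \cite[Corollary 4.1]{GEP}, the best equivocation rate against the $k$-th eavesdropper alone is $\Delta_k^*=\hat\phi_k(p_A)$. We write $\Delta^*=(\Delta_1^*,\ldots,\Delta_K^*)$.

\begin{defn}
The \emph{price of $K$ eavesdroppers} for a source, denoted by $\Gamma_K$, is the smallest $\Gamma\ge1$ such that $\Delta^*/\Gamma\in\cD$ for every choice of $K$ eavesdroppers.
\end{defn}

Time sharing gives $\Gamma_K\le K$.

\section{Inner and Outer Bounds}\label{s:bounds}

The inner bound refines the description of the source in stages and bins each refinement separately.

\begin{defn}
A \emph{splitting tree} is a finite rooted tree whose nodes $s$ carry labels $v_s\in\mathbb{R}_+^{\cA}$. The root has label $p_A$, and the labels of the children of a node sum to at most the label of that node. An \emph{antichain} is a possibly empty set of nodes, none of which is an ancestor of another.
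\end{defn}

\begin{thm}\label{t:inner}
For any splitting tree and any antichains $S_1,\ldots,S_K$, the tuple $\Delta_k=[\sum_{s\in S_k}\phi_k(v_s)]^+$ is achievable at rate $H(A|B)$ with deterministic encoders.
\end{thm}

The outer bound introduces a fictitious eavesdropper who is weaker than all the actual ones. Her equivocation cannot be negative, and this restricts the auxiliary variables of the others.

\begin{thm}\label{t:outer}
Let $E_0$ be stochastically degraded with respect to each of $E_1,\ldots,E_K$, and let $\phi_0=H_{E_0}-H_B$. If $\Delta\in\cD$, then for every $\xi>0$ there is a finite decomposition $p_A=\sum_uv_u$ such that
\begin{align}
\Delta_k&\le\sum_u\hat\phi_k(v_u)+\xi,\quad k=1,\ldots,K,\ \text{ and}\label{e:o1}\\
\sum_u\phi_0(v_u)&\ge-\xi.\label{e:o2}
\end{align}
\end{thm}
\begin{IEEEproof}
Both theorems are proved in Appendix \ref{a:bounds}.
\end{IEEEproof}

Without (\ref{e:o2}), the outer bound would reduce to the individual bounds $\Delta\le\Delta^*$.

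\section{Erased Side Information at Bob}\label{s:erased}

\begin{defn}
Bob \emph{identifies} a letter $a$ if some value of $B$ has positive probability under $a$ and under no other letter. A source has an \emph{erasure triple} if there are three letters that Bob identifies, and a value $b_*$ of $B$ that has positive probability under all three.
\end{defn}

The basic example is a ternary source that Bob sees through an erasure channel with erasure probability in $(0,1)$. Any source with at least three letters acquires an erasure triple if Bob's channel is replaced by such an erasure channel with an arbitrarily small probability. Our main result shows that the equivocation regions of any one of these sources take essentially every possible shape.

\begin{thm}\label{t:main}
For every source with an erasure triple there is a constant $c\in(0,1)$ with the following property. Let $q_1,\ldots,q_M\in[0,1]^K$ be not all zero, and let $q_*$ be their smallest nonzero entry. Let $\cP$ be the set of nonnegative vectors dominated by a convex combination of $q_1,\ldots,q_M$. Then, for $0<\eta\le1$ and $0<\delta\le(c\,\eta\,q_*)^{12M}$, there are $K$ eavesdroppers for which
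\[
\delta\,\cP\subseteq\cD\subseteq(1+\eta)\,\delta\,\cP .
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:main}.
\end{IEEEproof}

After scaling, every compact, convex and downward closed subset of $\mathbb{R}_+^K$ with nonempty interior lies between some such $\cP$ and $(1+\eta)\cP$. All these sets are therefore limits of rescaled equivocation regions of one source. Taking the $q_j$ to be the $K$ unit vectors gives the following.

\begin{cor}\label{c:ts}
For a source with an erasure triple, $0<\eta\le1$ and $0<\delta\le(c\eta)^{12K}$, there are $K$ eavesdroppers with $\Delta_k^*\ge\delta$ for all $k$, such that every achievable tuple satisfies
\[
\Delta_1+\cdots+\Delta_K\le(1+\eta)\,\delta .
\]
In particular, $\Gamma_K=K$ for every $K$.
\end{cor}

These eavesdroppers are simple. Let $A$ be uniform on $\{0,1,2\}$ and let Bob's erasure probability be $1/2$. The $k$-th eavesdropper receives a set containing $A$ with the following probabilities, where $\Lambda$ is large and $s\Lambda^K$ is small:
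\[
\begin{array}{c|ccccc}
&\{0,1\}&\{0,2\}&\{1,2\}&\{1\}&\{2\}\\ \hline
A=0&1/2&1/2&0&0&0\\
A=1&1/2&0&s\Lambda^{-k}&1/2-s\Lambda^{-k}&0\\
A=2&0&1/2&s\Lambda^{k}&0&1/2-s\Lambda^{k}
\end{array}
\]
Informally, her only weakness is the rare output $\{1,2\}$. To exploit it, Alice conceals a few $1$'s and $2$'s among all the $0$'s, in a ratio matched to $k$. The product of the two concealed fractions has to stay small, or Bob suffers more than the eavesdropper does. Different eavesdroppers thus need incomparable mixtures, and they all compete for the same supply of $0$'s.

We next consider the characterization in \cite[Corollary 5.3]{GEP}. Let $\cD_1$ be the set of nonnegative tuples that satisfy
\[
\Delta_k\le[H(A|E_k,U)-H(A|B,U)]^+,\qquad k=1,\ldots,K,
\]
for a single $U$ with $U-A-(B,E_1,\ldots,E_K)$. That corollary asserts, in particular, that $\cD\subseteq\cD_1$. Trees of depth one give $\cD_1\subseteq\cD$. Since $\cD_1$ contains the point $\Delta_k^*$ on each coordinate axis, we always have
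\begin{equation}\label{e:sandwich}
\operatorname{conv}\cD_1\subseteq\cD\subseteq K\operatorname{conv}\cD_1 .
\end{equation}

\begin{thm}\label{t:gap}
For a source with an erasure triple, any $K$ and $0<\eta\le1$, there are $K$ eavesdroppers, ordered by stochastic degradation and with all $\Delta_k^*>0$, such that
\[
\frac{\Delta^*}{1+\eta}\in\cD,\qquad\text{while}\qquad\sum_{k=1}^K\frac{\Delta_k}{\Delta_k^*}\le1+\eta\quad\text{for all }\Delta\in\operatorname{conv}\cD_1 .
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:main}.
\end{IEEEproof}

Hence the converse part of \cite[Corollary 5.3]{GEP} fails for every $K\ge2$, and the factor $K$ in (\ref{e:sandwich}) cannot be reduced.

\section{Codes for Many Eavesdroppers}\label{s:many}

The rates in Corollary \ref{c:ts} are exponentially small in $K$. The next theorem shows that this is necessary. It holds for every ternary source, whatever Bob's side information. The posterior distributions of such a source form a two-dimensional set, and the code is built from a planar random walk.

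\begin{thm}\label{t:walk}
There is an absolute constant $c_0>0$ with the following property. Let $|\cA|=3$, $0<\delta\le1/e$ and $L=\ln(1/\delta)$. If $\Delta_k^*\ge\delta$ for all $k$, then
\[
\frac{c_0}{L\,\min\{L,\ \ln(2+K/L)\}}\;\Delta^*\in\cD .
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:walk}.
\end{IEEEproof}

Let $G(\delta)$ be the infimum of $\max_{\Delta\in\cD}\min_k\Delta_k$ over all finite families of eavesdroppers with $\min_k\Delta_k^*\ge\delta$.

\begin{cor}\label{c:log}
Let $|\cA|=3$.
\begin{enumerate}
\item If all $\Delta_k^*$ are positive and $\sum_k\Delta_k/\Delta_k^*\le2$ throughout $\cD$, then $\min_k\Delta_k^*\le3e^{-c_1K}$ for an absolute constant $c_1>0$.
\item If the source has an erasure triple, then there is a constant $C$, depending on the source, such that for all small $\delta$,
\[
\frac{c_0\,\delta}{\ln^2(1/\delta)}\le G(\delta)\le\frac{C\,\delta}{\ln(1/\delta)} .
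\]
\end{enumerate}
\end{cor}
\begin{IEEEproof}
For the first part, apply Theorem \ref{t:walk} with $\delta=\min\{1/e,\min_k\Delta_k^*\}$. We get $c_0K/L\le2\ln(2+K/L)$, so $K/L$ is bounded by an absolute constant. Also $\min_k\Delta_k^*\le3\delta$, since $\Delta_k^*\le\ln3$. In the second part, the lower bound follows from Theorem \ref{t:walk}. The upper bound follows from Corollary \ref{c:ts} with $\eta=1$ and $K=\lfloor\ln(1/\delta)/(12\ln(1/c))\rfloor$.
\end{IEEEproof}

Thus, for a ternary source with an erasure triple, $e^{-\Theta(K)}$ is the largest scale of individual optima at which time sharing can be within a factor of two of the whole region. We finally check that the symbol $b_*$ cannot be dropped from the hypothesis of Section \ref{s:erased}.

\begin{lem}\label{l:pairs}
Let $m=|\cA|\ge2$. If every value of $B$ has positive probability under at most two letters, then $\Gamma_K\le m-1$ for all $K$.
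\end{lem}
\begin{IEEEproof}
For a pair $\pi$ of letters, let $v^\pi$ be $v$ with its other entries set to zero. From $\ln(1+\sum_it_i)\le\sum_i\ln(1+t_i)$ we get $\Phi(v)\le\sum_\pi\Phi(v^\pi)$, with equality if $v$ has at most two nonzero entries. Hence $\phi_k(v)\le\sum_\pi\phi_k(v^\pi)$ and $\Delta_k^*\le\sum_\pi\hat\phi_k(p_A^\pi)$.

Split the root into the vectors $p_A^\pi/(m-1)$. On a pair, a posterior is a point of $[0,1]$, and $\hat\phi_k(p_A^\pi)$ is attained by at most two posteriors that enclose the prior. Form a finite set from $0$, $1$, the prior, and these points for all $k$. Let the posterior perform the nearest neighbor martingale walk on this set, starting at the prior and absorbed at $0$ and $1$. Its histories up to a fixed time form a splitting tree. The first visits to the points of the $k$-th eavesdropper form an antichain. By the martingale property, their weights tend to those of her optimal decomposition as the time grows. Theorem \ref{t:inner} completes the proof.
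\end{IEEEproof}

Consequently, if $m\ge2$ and Bob identifies every letter, there are only two possibilities. If some value of $B$ leaves at least three letters possible, then $\Gamma_K=K$ for all $K$. Otherwise $\Gamma_K\le m-1$ for all $K$.

\section{Conclusion}

We have shown that the price of $K$ eavesdroppers is exactly $K$ for every source with an erasure triple, and that the equivocation regions of such a source approximate all admissible shapes up to scale. We have also shown that $K$ is the exact worst case gap between the convexified single-auxiliary region and the true region. For ternary sources with an erasure triple, the worst case loss at individual level $\delta$ lies between the orders $\ln(1/\delta)$ and $\ln^2(1/\delta)$. We have not closed this gap. It also remains open whether a polylogarithmic loss is achievable for larger alphabets, and what the price is in general when Bob's channel has no zero entries.

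\appendices
\section{Proofs of Theorems \ref{t:inner} and \ref{t:outer}}\label{a:bounds}

\emph{Inner bound:} Delete the nodes with zero label. Below each node, attach one new leaf for each letter in which its children fall short, and give that leaf the missing mass. Now the children of each node sum exactly to its label, and every leaf is supported on one letter. Let $T$ be a random leaf with $\Pr\{A=a,T=l\}=v_l(a)$ and $T-A-(B,E_1,\ldots,E_K)$. Then $T$ determines $A$.

For an internal node $s$, let $V_s$ be the child of $s$ on the path to $T$, or a blank if the path avoids $s$. Let $\an(s)$ be the set of proper ancestors of $s$, and define
\[
R_s=I(V_s;A|V_{\an(s)}),\qquad R_s'=I(V_s;A|V_{\an(s)},B)=R_s-I(V_s;B|V_{\an(s)}).
\]
List the internal nodes in any order in which parents come first. Given $V_{\an(s)}$, either $V_s$ is blank or all the other earlier variables are blank. Hence replacing $V_{\an(s)}$ by all earlier variables does not change $R_s$ or $R_s'$. By the chain rule, for every set $\cI$ of internal nodes that is closed under taking ancestors,
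\begin{equation}\label{e:chain}
\sum_{s\in\cI}R_s=I(V_\cI;A),\qquad\sum_{s\notin\cI}R_s'=H(A|V_\cI,B).
\end{equation}

For each $s$ and each tuple of codeword indices at its ancestors, draw $e^{N(R_s+\epsilon)}$ codewords according to $p_{V_s|V_{\an(s)}}$, conditionally on the ancestors' codewords. Assign them at random to $e^{N(R_s'+3\epsilon)}$ bins. Alice goes through the nodes in order. At each node she selects the first codeword that is jointly typical with $A^N$ and the codewords already selected, and she sends its bin index. We use the typicality of \cite{EK}, with sufficiently small parameters that increase from node to node.

By the observation above, the information between $V_s$ and the pair formed by $A$ and the earlier variables, given $V_{\an(s)}$, is $R_s$. The covering lemma \cite[Lemma 3.3]{EK} therefore shows that every selection succeeds with probability tending to one. Bob decodes in the same order. The codewords in a bin have rate $I(V_s;B|V_{\an(s)})-2\epsilon$, so the Wyner-Ziv analysis \cite[Section 11.3]{EK} shows that he finds the right codeword with probability tending to one. The jointly typical codewords determine $A^N$ letter by letter. We fix codebooks for which the encoding and decoding errors vanish. By (\ref{e:chain}) with $\cI=\emptyset$, the rate is $H(A|B)+O(\epsilon)$.

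Fix $k$ and write $E=E_k$. Let $\cI$ consist of the internal nodes that are neither in $S_k$ nor below it, and put $U=V_\cI$. The variable $U$ specifies the node of $S_k$ on the path or, if there is none, the leaf. Since $\phi_k$ vanishes on the leaves, (\ref{e:phi}) equals $\sum_{s\in S_k}\phi_k(v_s)$. Let $W$ be the tuple of codeword indices at the nodes of $\cI$. It is a function of $A^N$, and it determines the sequence $U^N$ and the bin indices at these nodes. We have
\begin{align}
H(A^N|J,E^N)&\ge H(A^N|W,E^N)-N[H(A|U,B)+O(\epsilon)]\label{e:a1}\\
&=NH(A,E)-H(W)-H(E^N|W)-N[H(A|U,B)+O(\epsilon)]\nonumber\\
&\ge N[H(A,E)-I(A;U)-H(E|U)-H(A|U,B)-O(\epsilon)]\label{e:a2}\\
&=N[H(A|U,E)-H(A|U,B)-O(\epsilon)].\nonumber
\end{align}
Here (\ref{e:a1}) follows by counting the remaining bin indices with (\ref{e:chain}). In (\ref{e:a2}) we use (\ref{e:chain}) again, together with $H(E^N|W)\le NH(E_Q|U_Q)$ for a uniform time index $Q$. The law of $(A_Q,U_Q)$ is close to $p_{AU}$ by typicality, and $U_Q-A_Q-E_Q$ is a Markov chain, so $H(E_Q|U_Q)\le H(E|U)+\epsilon$. Letting $\epsilon\to0$ proves Theorem \ref{t:inner}.

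\emph{Outer bound:} The performance of a code depends only on the marginal channels, so we may generate $B$ independently of the eavesdroppers' observations given $A$. For $k=0,\ldots,K$, let $U_{k,i}=(J,B^{i-1},E_{k,i+1}^N)$ and $U_k=(U_{k,Q},Q)$, where $Q$ is an independent uniform time index. Then
\begin{align}
H(A^N|J,E_k^N)-H(A^N|J,B^N)&=\sum_{i=1}^N\big[H(A^N|U_{k,i},E_{k,i})-H(A^N|U_{k,i},B_i)\big]\label{e:b1}\\
&=\sum_{i=1}^N\big[I(A_i;B_i|U_{k,i})-I(A_i;E_{k,i}|U_{k,i})\big]\label{e:b2}\\
&=N\sum_{u'}\phi_k(v^{(k)}_{u'}),\label{e:b3}
\end{align}
where $v^{(k)}_{u'}(a)=\Pr\{A_Q=a,U_k=u'\}$. Here (\ref{e:b1}) is a telescoping sum, (\ref{e:b2}) follows since the channels are memoryless, and (\ref{e:b3}) follows from (\ref{e:phi}). Fano's inequality makes $H(A^N|J,B^N)/N$ arbitrarily small. Since $H(A^N|J,E_0^N)\ge0$, the vectors $v_u=v_u^{(0)}$ satisfy (\ref{e:o2}).

Now fix $k\ge1$ and generate $E_0^N$ from $E_k^N$ through the degrading channel. This leaves the law of $(A_Q,U_0)$ unchanged and makes $A_Q-U_k-U_0$ a Markov chain. Thus $v_u=\sum_{u'}p(u|u')v^{(k)}_{u'}$, and by homogeneity
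\[
\sum_{u'}\phi_k(v^{(k)}_{u'})=\sum_u\sum_{u'}\phi_k\big(p(u|u')v^{(k)}_{u'}\big)\le\sum_u\hat\phi_k(v_u).
\]
Together with (\ref{e:b3}), this gives (\ref{e:o1}).

\section{Proofs of Theorems \ref{t:main} and \ref{t:gap}}\label{a:main}

\emph{The eavesdroppers:} Name the letters of the triple $0,1,2$. Put $\omega_a=\gamma\,p(b_*|a)$, where $\gamma\in(0,1]$ is so small that each of these letters $a$ has an identifying output of probability at least $\omega_a$. For $v\in\mathbb{R}_+^{\cA}$ we write
\[
(z,x,y)=(\omega_0v_0,\ \omega_1v_1,\ \omega_2v_2),\qquad t=z+x+y,\qquad w=\sqrt{xy}.
\]
Let $(\bar z,\bar x,\bar y)$ be the value of $(z,x,y)$ at $p_A$. Then $\bar z+\bar x+\bar y\le1$ and $\mu=\min\{\bar z,\bar x,\bar y\}>0$.

An eavesdropper is specified by pairs $(\kappa_j,\rho_j)$ with $\kappa_j\ge0$, $\rho_j\ge1$ and $\sum_j\kappa_j\rho_j\le\ln2$. She sees every letter outside the triple exactly. On the triple, her channel is Bob's channel with three changes. The probabilities of $b_*$ are reduced by $(\omega_0,\omega_1,\omega_2)$. New outputs are added whose probabilities under the letters $0,1,2$ are
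\[
(\omega_0,\omega_1,0),\qquad(\omega_0,0,\omega_2),\qquad\text{and}\qquad\frac{\kappa_j}{\ln2}\,(0,\ \omega_1/\rho_j,\ \omega_2\rho_j)\quad\text{for each }j.
\]
Finally, the excess in row $a$, which is at most $\omega_a$, is removed from the output identifying $a$. Increasing $\kappa_j$ produces a degraded eavesdropper, since it amounts to randomly relabeling identifying outputs as the output with index $j$.

Identifying outputs contribute nothing to $H_E$, and $H_B$ is nondecreasing. Therefore
\begin{equation}\label{e:form}
H_E(v)-H_B(v)\le\sum_j\kappa_j\psi_{\rho_j}(v)-g(v),
\end{equation}
with equality if $v$ is supported on the triple, where
\[
\psi_\rho=\frac{\Phi(x/\rho,\rho y)}{\ln2},\qquad g=\Phi(z,x,y)-\Phi(z,x)-\Phi(z,y)=\int_0^x\!\!\int_0^y\frac{dy'\,dx'}{z+x'+y'} .
\]
Both $\psi_\rho$ and $g$ vanish when $w=0$. For $w>0$, put $r=\sqrt{x/y}$. Then
\begin{equation}\label{e:gpsi}
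\frac{w^2}{t}\le g\le\frac{w^2}{z},\qquad\psi_\rho=2w\,\beta(r/\rho),\qquad\text{where }\ \beta(\lambda)=\frac{\Phi(\lambda,1/\lambda)}{2\ln2}.
\end{equation}
We have $\beta(1)=1$, $\beta(\lambda)=\beta(1/\lambda)$, and
\begin{equation}\label{e:beta}
\beta(\lambda)\le\min\{1,\ 3\lambda^{-1/2}\}\qquad\text{for }\lambda\ge1.
\end{equation}
The first bound is the standard inequality $\Phi(a,b)\le2\ln2\,\sqrt{ab}$ for the binary entropy. The second follows from $\Phi(\lambda,1/\lambda)\le(1+\ln2+2\ln\lambda)/\lambda\le4\lambda^{-1/2}$.

Let $v(\kappa,\rho)$ be the vector supported on the triple with $(z,x,y)=\bar z\,(1,\kappa\rho,\kappa/\rho)$. It is nondecreasing in $\kappa$, and it is at most $p_A$ when $\kappa\rho\le\mu$. By (\ref{e:gpsi}),
\begin{equation}\label{e:target}
\kappa\psi_\rho-g\ge\kappa^2\bar z\qquad\text{at }v(\kappa,\rho).
\end{equation}
The next lemma gives a nearly matching linear upper bound.

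\begin{lem}\label{l:lin}
If $0<\epsilon\le1$, $\rho\ge1$ and $0\le36\kappa\rho\le\epsilon^2$, then $\kappa\psi_\rho-g\le\kappa^2(z+\epsilon t)$ for all $v$. Moreover, $\kappa\psi_\rho>g$ implies $w<2\kappa t$.
\end{lem}
\begin{IEEEproof}
We may assume $\kappa\psi_\rho>g$. With $\beta=\beta(r/\rho)\le1$, (\ref{e:gpsi}) gives
\[
0<\kappa\psi_\rho-g\le2\kappa\beta w-w^2/t\le\kappa^2\beta^2t ,
\]
and in particular $w<2\kappa t$. If $\beta^2\le\epsilon$, we are done. Otherwise (\ref{e:beta}) shows that $r/\rho$ lies between $\epsilon/9$ and $9/\epsilon$. Then $x+y=w(r+1/r)\le2\kappa t\cdot18\rho/\epsilon\le\epsilon t$, so that $\beta^2t\le t\le z+\epsilon t$.
\end{IEEEproof}

\emph{Parameters for Theorem \ref{t:main}:} Set
\[
c=\frac{\mu^2}{132},\qquad\epsilon=\frac{\mu\eta\sqrt{q_*}}{11},\qquad\Lambda=\Big(\frac{12}{\epsilon}\Big)^4,\qquad\rho_j=\Lambda^j,\qquad\kappa=\sqrt{\delta/\bar z}.
\]
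The assumption on $\delta$ gives $\delta\le(\mu\epsilon/12)^{12M}\le\bar z(\epsilon/12)^{8M+4}$, and hence $36\kappa\Lambda^M\le\epsilon^2$. This implies $\sum_j\kappa\rho_j\le\ln2$ and $\kappa\rho_j\le\mu$. Write $q_{jk}$ for the $k$-th entry of $q_j$. The $k$-th eavesdropper has the pairs $(\kappa\sqrt{q_{jk}},\rho_j)$, $j=1,\ldots,M$. The fictitious eavesdropper $E_0$ has the pairs $(\kappa,\rho_j)$, so she is degraded with respect to all the others.

\emph{Achievability:} Fix $j$. The $K$ vectors $v(\kappa\sqrt{q_{jk}},\rho_j)$ are totally ordered and lie below $p_A$. In decreasing order, they form a path below the root of a splitting tree. Let $S_k$ consist of the node of the $k$-th vector. By (\ref{e:target}) and the equality case of (\ref{e:form}), the value of $\phi_k$ there is at least $\delta q_{jk}$. Theorem \ref{t:inner} gives $\delta q_j\in\cD$, and hence $\delta\cP\subseteq\cD$.

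\emph{Converse:} Let $\Delta\in\cD$, and take the decomposition of Theorem \ref{t:outer} with $\xi\le\kappa^2$. A subscript $u$ denotes evaluation at $v_u$. Let $j(u)\in\{1,\ldots,M\}$ minimize $|\ln(r_u/\rho_j)|$, with an arbitrary choice if $w_u=0$. For $w_u>0$ and $j\ne j(u)$ we have $|\ln(r_u/\rho_j)|\ge(|j-j(u)|-\frac12)\ln\Lambda$. By (\ref{e:gpsi}) and (\ref{e:beta}),
\begin{equation}\label{e:tail}
\sum_{j\ne j(u)}\psi_{\rho_j}(v_u)\le2w_u\cdot\frac{6\Lambda^{-1/4}}{1-\Lambda^{-1/2}}\le2\epsilon w_u .
\end{equation}
Let $\sigma=\sum_uw_u$. Since $\sum_ut_u\le1$, the Cauchy-Schwarz inequality and (\ref{e:gpsi}) give $\sum_ug(v_u)\ge\sigma^2$. From (\ref{e:o2}), (\ref{e:form}) and (\ref{e:tail}) we obtain
\[
-\kappa^2\le\sum_u\phi_0(v_u)\le2\kappa(1+\epsilon)\sigma-\sigma^2\le4\kappa\sigma-\sigma^2,
\]
and therefore
\begin{equation}\label{e:sigma}
\sigma\le5\kappa .
\end{equation}

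For any index $i$, we apply Lemma \ref{l:lin} to the $i$-th term of (\ref{e:form}), and use $\sqrt{q_{jk}}\le q_{jk}/\sqrt{q_*}$ in the other terms. This gives, for all $v$,
\begin{equation}\label{e:major}
\phi_k(v)\le q_{ik}\kappa^2(z+\epsilon t)+\frac{\kappa}{\sqrt{q_*}}\sum_{j\ne i}q_{jk}\psi_{\rho_j}(v).
\end{equation}
For fixed $i$ the right side is superadditive in $v$, so it also bounds $\hat\phi_k(v)$. Using this bound at $v_u$ with $i=j(u)$ in (\ref{e:o1}), we get $\Delta_k\le\sum_j\lambda_jq_{jk}+\xi$, where
\[
\lambda_j=\kappa^2\sum_{u:\,j(u)=j}(z_u+\epsilon t_u)+\frac{\kappa}{\sqrt{q_*}}\sum_{u:\,j(u)\ne j}\psi_{\rho_j}(v_u).
\]
These weights are nonnegative and do not depend on $k$. By (\ref{e:tail}) and (\ref{e:sigma}),
\[
\sum_j\lambda_j\le\kappa^2(\bar z+\epsilon)+\frac{10\epsilon\kappa^2}{\sqrt{q_*}}\le\kappa^2(\bar z+\mu\eta)\le(1+\eta)\delta .
\]
Letting $\xi\to0$ gives $\Delta\in(1+\eta)\delta\cP$, which proves Theorem \ref{t:main}.

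\emph{Proof of Theorem \ref{t:gap}:} Now let $\epsilon=\mu\eta/2$. Give the $k$-th eavesdropper the single pair $(\kappa_k,1)$, where $\kappa_k=\epsilon^2(\epsilon/8)^k/36$, and put $\delta_k=\kappa_k^2\bar z$. These eavesdroppers are ordered by degradation. The vectors $v(\kappa_k,1)$ again form a path, so (\ref{e:target}) and Theorem \ref{t:inner} give $(\delta_1,\ldots,\delta_K)\in\cD$. With Lemma \ref{l:lin} we obtain
\[
\delta_k\le\Delta_k^*\le\kappa_k^2(\bar z+\epsilon)\le(1+\eta)\delta_k,
\]
which proves the first claim.

For the second claim, fix $v$ and let $l$ be the largest index with $\phi_l(v)>0$, if there is one. Lemma \ref{l:lin} gives $\phi_l(v)/\kappa_l^2\le z+\epsilon t$ and $w<2\kappa_lt$. For $k<l$ we have $\phi_k(v)/\kappa_k^2\le2w/\kappa_k\le4t(\epsilon/8)^{l-k}$, and these bounds sum to at most $\epsilon t$. Thus, for all $v$,
\[
\sum_k\frac{[\phi_k(v)]^+}{\kappa_k^2}\le z+2\epsilon t .
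\]
Summing over the vectors $v_u$ of any single $U$ shows that every $\Delta\in\cD_1$ has $\sum_k\Delta_k/\delta_k\le1+2\epsilon/\bar z\le1+\eta$. This linear bound extends to the convex hull, and $\Delta_k^*\ge\delta_k$ completes the proof.

\section{Proof of Theorem \ref{t:walk}}\label{a:walk}

We use the following standard estimate \cite[Section 1.6]{Lawler}. There is an absolute constant $c_2>0$ such that, for every integer $n\ge2$, simple random walk on $\mathbb{Z}^2$ started at the origin visits any prescribed lattice point of $[-n,n]^2$ before reaching the boundary of $[-5n,5n]^2$ with probability at least $c_2/\ln n$. We write $p_A\circ\ell$ for the coordinatewise product.

\emph{Targets:} Every auxiliary variable satisfies $\sum_u\max_ap(u|a)\le3$. By homogeneity and compactness, for each $k$ there is $\ell\in[0,1]^3$ with largest entry $1$ and $\phi_k(p_A\circ\ell)\ge\Delta_k^*/3$. Let $N_0=\lceil324/\delta^2\rceil$, and round each entry of $\ell$ up to a positive multiple of $1/N_0$. Call the result the \emph{target} $\ell_k$.

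The rounding adds to $v=p_A\circ\ell$ a vector $d\ge0$ with $|d|\le1/N_0$. Conditioning on which of the two summands produced the letter gives
\[
H_B(v+d)-H_B(v)\le H_B(d)+\Phi(|v|,|d|)\le|d|\ln3+2\ln2\sqrt{|d|}\le3\sqrt{|d|}\le\delta/6 .
\]
Since $H_{E_k}$ is nondecreasing,
\begin{equation}\label{e:round}
\phi_k(p_A\circ\ell_k)\ge\Delta_k^*/6 .
\end{equation}
The number of distinct targets is $K'\le\min\{K,3N_0^2\}$.

\emph{Tracks:} We describe the construction for targets of the form $(1,X^*,Y^*)$. The other two positions of the entry $1$ are treated in the same way. For integers $0\le i,j\le8\log_2N_0$ with $\min\{i,j\}<8$, a \emph{track} is the sequence of \emph{centers}
\[
(X,Y)=(2^{-h-i/8},\,2^{-h-j/8}),\qquad h=0,1,\ldots,\lceil\log_2N_0\rceil .
\]
The total number $D$ of tracks satisfies $D\ge L$ and $D=O(L)$. Since $X^*,Y^*\in[1/N_0,1]$ and $2^{-1/8}>0.9$, we can assign each target to one center of one track so that $X^*/X$ and $Y^*/Y$ lie in $[0.9,1]$.

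\emph{The tree of a track:} Suppose that track $\tau$ has $K_\tau$ distinct targets, and put $n=K_\tau+2$. Each node has a weight $\alpha$ and a state $\ell$, and its label is $\alpha\,p_A\circ\ell$. We start with weight $1$ at the first center. At a center $(X,Y)$ we run a simple random walk $(Z_1,Z_2)$ from the origin, with state
\[
\ell=\Big(1,\ X\big(1+\tfrac{Z_1}{10n}\big),\ Y\big(1+\tfrac{Z_2}{10n}\big)\Big).
\]
Each step creates four children with a quarter of the weight, and their labels sum to the label of the parent. The walk stops at the boundary of $[-5n,5n]^2$ or after a fixed number of steps. We take this number so large that the hitting probabilities above remain at least $c_2/(2\ln n)$. The final state is at least $(1,X/2,Y/2)$, so we may pass to the next center with unchanged weight.

For each target assigned to the center, fix a lattice point of $[-n,n]^2$ whose state agrees with the target within a factor $1+1/n$ in every coordinate. Such a point exists because the relative mesh is $1/(10n)$. At the first visit to this point, insert two successive nodes. The first has the target as its state, and the second returns to the state of the walk. At each of the two steps, divide the weight by $1+1/n$, so that the labels do not increase.

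A path contains at most $K_\tau\le n$ such detours. Together they multiply its weight by at least $(1+1/n)^{-2n}\ge e^{-2}$. Hence, for each target of the track, the nodes at which it is inserted form an antichain of total weight at least $c_2/(2e^2\ln(K_\tau+2))$.

\emph{Combining the tracks:} Attach the tree of each track $\tau$ to a root labeled $p_A$, after multiplying its weights by $\ln(K_\tau+2)/F$, where $F=\sum_\tau\ln(K_\tau+2)$. The initial states are at most $(1,1,1)$, so this is a splitting tree. Every target now has an antichain of weight at least $c_2/(2e^2F)$. By (\ref{e:round}) and Theorem \ref{t:inner},
\[
\frac{c_2}{12e^2F}\,\Delta^*\in\cD .
\]
Finally, concavity of the logarithm gives
\[
F\le D\ln(2+K'/D)=O\big(L\min\{L,\ \ln(2+K/L)\}\big)
\]
with an absolute implied constant, which completes the proof.

\end{document}
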